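\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Characterizing the Data Requirement of Nonlinear Optimal Control:\\
From Averaged Mismatch to Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal controller designed from data costs more than one designed from the true dynamics. We determine, up to logarithmic factors, how fast this excess can vanish. The plant is control-affine on $\R^n$, $n\ge2$, has H\"older smoothness $s>1$, and is uniformly stabilizable with a quadratically bounded value function. The cost has an infinite horizon and is quadratic in the input. The data are $N$ evaluations of the dynamics in Gaussian noise, at points fixed in advance. For $s\le2$ the minimax excess cost is $N^{-2s/(3s+2n)}$. For $s\ge2$ it is $N^{-s/(2s+n-1)}$ at the worst initial state in a ball, and $N^{-2(s-1)/(2s+n-1)}$ on average over the ball. All three rates are faster than the best rate of identification. They are attained by periodic replanning on an interpolated surrogate, with no differentiability assumption on the value function. The lower bounds, proved for the standard quadratic cost and a sufficiently large class constant, hold for every causal controller, even one that adapts online from exact state measurements.
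\end{abstract}

\noindent\textbf{Keywords.} Nonlinear optimal control, model mismatch, optimality deviation, data-driven control, minimax rates.

\noindent\textbf{MSC codes.} 49L20, 49K40, 62G05, 93C10, 93D09.

\section{Introduction}
When the dynamics of a plant are unknown, it is common to fit a surrogate model to measurements and to control the plant as if the surrogate were exact. The fit is never perfect, so the closed loop costs more than the true optimum. Robustness analysis bounds this loss in terms of the model error. The designer, however, chooses the experiment and the fitting method, and the error results from those choices. The question behind the analysis is therefore \textbf{how close to optimal a nonlinear plant can be controlled with a given amount of data}.

Existing robustness results measure the error by its largest size. Lin, Duan, Li, Bai and Sun \cite{Lin} consider a mismatch bounded by $c(|x|+|u|)$. Assuming $\mathcal C^2$ value functions, they give a criterion for closed-loop stability and bound the optimality deviation by a quantity of order $c$. In discrete time, Moldenhauer et al.\ \cite{Mold} obtain horizon-uniform bounds in terms of the same $c$, and Liu, Shi and De Schutter \cite{Liu} treat parametric mismatch. A function of $n$ variables with smoothness $s$ cannot be estimated from $N$ noisy samples faster than $N^{-s/(2s+n)}$ \cite{Stone}. A bound of order $c$ can certify nothing better than this rate.

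For linear-quadratic problems the excess cost is of order $1/N$ \cite{Mania}, and this extends to finitely parametrized nonlinear models under regularity hypotheses \cite{Wag,Lee}. Wang, Blanchet and Glynn \cite{Wang} find minimax rates under growth and margin conditions, given an $N^{-1/2}$-accurate action-value function. For a nonparametric vector field, the closest result is that of Koltchinskii, Sakhanenko and Cai \cite{KSC}. They show that estimation noise averages out along one integral curve of an uncontrolled system, which removes one dimension from the rate. In optimal control this argument meets an obstacle. The optimizer sees the noise before it chooses the curve, and it prefers curves on which the noise does not cancel.

This paper quantifies how much averaging survives optimization. Under Assumptions~\ref{as:cost}, \ref{as:class} and~\ref{as:data}, the minimax excess cost is as follows, up to a factor $\log^4N$.
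\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $1<s\le2$ & $s\ge2$\\ \hline
worst initial state & $N^{-2s/(3s+2n)}$ & $N^{-s/(2s+n-1)}$\\
average over initial states & $N^{-2s/(3s+2n)}$ & $N^{-2(s-1)/(2s+n-1)}$
\end{tabular}
\end{center}
The average rates are also faster than $N^{-2(s-1)/(2s+n)}$, which is what a bound quadratic in the $\mathcal C^1$ error of the model would give. The work has three parts.
\begin{itemize}
\item \textbf{Deviation bounds from averaged mismatch.} Once a small proportional bound secures stability, we bound the deviation through the integrals of the mismatch over a family of short arcs. The family depends only on the plant (Theorems~\ref{th:unif} and~\ref{th:mean}). Value functions may have kinks, and optimal inputs need not be unique.
\item \textbf{Achievable rates.} We interpolate the data on a grid chosen according to $s$, and re-solve the nominal problem with a fixed, sufficiently long period. With high probability this stabilizes the plant and attains all entries of the table at once (Theorem~\ref{th:upper}).
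\item \textbf{Matching limits.} For the cost $\frac12(|x|^2+|u|^2)$ and a sufficiently large class constant, no experiment fixed in advance and no causal controller does better (Theorem~\ref{th:lower}).
\end{itemize}

Several ideas are borrowed. The balance between random gain and steering cost that decides the case $s<2$ is the one behind the $4/3$ scaling of front speeds in weakly random media \cite{KA,MK}. As in \cite{Wang}, the fast average rate comes from an error that varies slowly with the decision, together with the rarity of near ties. Here that rarity is proved from semiconcavity \cite{CS}. The lower bounds use Assouad's method \cite{Tsy}.

\textit{Outline.} Section~\ref{s:form} sets up the problem. Sections~\ref{s:stab} and~\ref{s:opt} contain the deterministic analysis of stability and optimality. Section~\ref{s:data} applies it to a surrogate built from data, Section~\ref{s:low} proves the lower bounds, and Section~\ref{s:con} lists what remains open.

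\textit{Notations.} We write $|\cdot|$ for Euclidean and induced norms, $\nabla$ for gradients and Jacobians, and $B_\rho$ for the ball of radius $\rho$ about the origin. The norm of $\mathcal C^s$ bounds the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$. Throughout,
\[
\sigma=\min\{s,2\},\qquad \nu=2s+n-\sigma/2 .
\]
The letter $C$ denotes large constants that depend only on $n,m,s,M,q$ and, where it enters, the period $T$, all introduced below. The letter $\kappa$ denotes a sufficiently small positive constant with the same dependence. No $C$ depends on $\kappa$. Integrals without a differential are over time.

\section{Problem formulation}\label{s:form}
The plant and the cost are
\begin{equation}
\dot x=F(x,u)=f(x)+g(x)u,\qquad J=\int_0^\infty l(x,u),\qquad l(x,u)=q(x)+\tfrac12|u|^2,
\end{equation}
where $x\in\R^n$, $n\ge2$, and $u\in\R^m$, $m\ge1$. Let $V(x)$ be the infimum of $J$ from $x$. Initial states lie in the closed unit ball $\X$.

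\begin{assumption}\label{as:cost}
The known function $q$ is $\mathcal C^2$ with bounded Hessian, $q(0)=0$, and $q(x)\ge\alpha|x|^2$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:class}
The plant belongs to the class $\mathcal F(s,M)$, $s>1$, defined by the following conditions.
\begin{enumerate}
\item[(a)] $f(0)=0$, $\|\nabla f\|_{\mathcal C^{s-1}}\le M$ and $\|g\|_{\mathcal C^s}\le M$.
\item[(b)] $V(x)\le M|x|^2$ for all $x$.
\item[(c)] With $A=\nabla f(0)$ and $B=g(0)$, there are matrices $K,P$ such that $|K|\le M$, $I\preceq P\preceq MI$ and $(A+BK)^\top P+P(A+BK)\preceq-I$.
\end{enumerate}
\end{assumption}

\begin{remark}[Scope of the class]
Condition (b) is the usual cost controllability \cite{Mold}, and (c) is uniform stabilizability of the linearization. A positive definite input weight can be absorbed into $g$. The plant may be underactuated. Both assumptions are in force in the rest of the paper.
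\end{remark}

\begin{assumption}\label{as:data}
The data are $(x_i,u_i,F(x_i,u_i)+\xi_i)$, $i=1,\dots,N$, with independent standard Gaussian vectors $\xi_i$. The \emph{design} $(x_i,u_i)_{i\le N}$ satisfies $|u_i|\le1$. It is chosen in advance, possibly at random, independently of the plant and the noise.
\end{assumption}

A \emph{controller} assigns an input signal to each plant, data set and initial state, measurably in the last two. Any independent random seed counts as part of the data. The controller is \emph{causal} if, for fixed data and initial state, two plants whose dynamics coincide on an open set containing that state receive the same input until the state first leaves the set. This covers static, dynamic and adaptive feedback from exact state measurements. The \emph{optimality deviation} $\D(x)\ge0$ is the closed-loop cost from $x$ minus $V(x)$. The minimax risks are
\begin{equation}
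\mathcal R_N^{\max}=\inf\sup_{F}\ \sup_{x\in\X}\mathbb E\min\{1,\D(x)\},\qquad
\mathcal R_N^{\rm av}=\inf\sup_{F}\int_\X\mathbb E\min\{1,\D(x)\}\dd x .
\end{equation}
The infima are over designs and causal controllers, and $F$ ranges over $\mathcal F(s,M)$. The truncation keeps a rare destabilizing data set from making the risk infinite.

A \emph{surrogate} is a model $\hat F=\hat f+\hat gu$ whose coefficients are $\mathcal C^1$ with bounded derivatives. Let $\hat V$ be its value function; $V$ and $\hat V$ are called $V^*$ and $V_0^*$ in \cite{Lin}. We put
\[
r=F-\hat F,\qquad E=[\,f-\hat f,\ g-\hat g\,],\qquad W=\hat V-V .
\]
Optimal trajectories of $F$ are called \emph{actual}, and those of $\hat F$ \emph{nominal}. The \emph{nominal controller with period $T\ge1$} measures $x_k=x(kT)$, computes a nominal optimal input from $x_k$, and applies it for time $T$. It is causal, and it is well defined even where the optimal feedback is discontinuous. Our bounds hold however ties are broken.

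\section{Robustness of stability}\label{s:stab}
In this section and the next we assume the proportional bound of \cite{Lin},
\begin{equation}\label{sector}
|r(x,u)|\le c\,(|x|+|u|)\quad\text{for all }x,u,\qquad c\le\kappa .
\end{equation}
Along trajectories of either model, $|\frac{\mathrm d}{\mathrm dt}|x|^2|\le Cl$ and $|x|^2\le Cl$. Hence
\begin{equation}\label{energy}
|x(t)|^2\le C\int_t^{t+1}l(x,u),
\end{equation}
and trajectories of finite cost tend to zero. Optimal inputs exist whenever the value is finite, by weak compactness in $L^2$. Along actual optimal trajectories $\dot V=-l\le-V/C$, so these decay exponentially.

Suppose that the plant and the surrogate start from one state and receive one input, with $\|u\|_{L^2}\le C$. Their trajectories $x$ and $\gamma$ satisfy $x-\gamma=\int[F(x,u)-F(\gamma,u)]+\int r(\gamma,u)$. For $t\le T$, Gronwall's inequality gives
\begin{equation}\label{gron}
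\sup_{[0,t]}|x-\gamma|\le C\sup_{t'\le t}\Big|\int_0^{t'}r(\gamma,u)\Big| .
\end{equation}
This uses the Lipschitz constant of the plant only.

The following lemma takes the place of a smoothness assumption on the value function.

\begin{lemma}\label{le:costate}
Let $\tilde F=\tilde f+\tilde gu$ be the plant, or a surrogate satisfying \eqref{sector} and $|\nabla E|\le\kappa$. Let $\tilde V$ be its value function. Every trajectory $(x,u)$ of $\tilde F$ on $[0,\infty)$ with cost $J\le J_0$ has a costate $p$, with $p(t)$ determined by the trajectory after time $t$, such that
\begin{equation}\label{adj}
\dot p=-\nabla q(x)-\tilde F_x(x,u)^\top p-K^\top\big(u+\tilde g(x)^\top p\big),\qquad |p(t)|^2\le C\int_t^\infty l .
\end{equation}
For $|y|\le1/C$,
\begin{equation}\label{super}
\tilde V(x(0)+y)\le J+C(\sqrt J+|y|)|y|,\qquad \tilde V(x(0)+y)\le J+p(0)\cdot y+o(|y|).
\end{equation}
If $\tilde F=F$ and $s\ge2$, the remainder is at most $C|y|^2$. If the trajectory is optimal, then $u=-\tilde g^\top p$. Here $C$ also depends on $J_0$.
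\end{lemma}

\begin{proof}
Start from $x(0)+y$ and apply $u+Ke$, where $e$ is the deviation of the new state from $x$. Then
\[
|\dot e-(A+BK)e|\le C\big(\kappa+|x|^{\sigma-1}+|e|^{\sigma-1}+|u|\big)|e| .
\]
For every $\vartheta>0$ we have $|x|^{\sigma-1}+|u|\le\vartheta+C_\vartheta l$, and $\int l\le J_0$. Fix $\vartheta$ small and differentiate $e^\top Pe$. This gives $|e(t)|\le C\exp(-t/C)|y|$ for $|y|\le1/C$. The same computation gives $|\Psi(t',t)|\le C\exp(-(t'-t)/C)$, $t'\ge t$, for the transition matrix $\Psi$ of $\tilde F_x+\tilde gK$. Thus
\[
p(t)=\int_t^\infty\Psi(t',t)^\top\big(\nabla q(x(t'))+K^\top u(t')\big)\dd t'
\]
satisfies \eqref{adj}.

The new trajectory costs $J+\int(\nabla q+K^\top u)\cdot e+O(\int|e|^2)$, which gives the first bound in \eqref{super}. For each $t$ we have $e(t)=\Psi(t,0)y+o(|y|)$, and dominated convergence gives the second bound. If $\tilde F=F$ and $s\ge2$, the linearization error in $\dot e$ is at most $C(1+|u|)|e|^2$. Then $|e(t)-\Psi(t,0)y|\le C\exp(-t/C)|y|^2$, which gives the quadratic remainder.

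Finally, take $y=0$ and apply $u+Ke+\vartheta v$, with $v$ bounded and compactly supported. The derivative of the cost at $\vartheta=0$ is $\int(u+\tilde g^\top p)\cdot v$. At an optimum it vanishes for every $v$.
\end{proof}

Three consequences will be used. First, $|V(x)-V(y)|\le C(|x|+|y|)|x-y|$ on bounded sets. Second, an actual optimal trajectory from a bounded set satisfies $|p|+|u|\le C|x|$ and
\begin{equation}\label{ham}
\dot x=H_p(x,p),\quad \dot p=-H_x(x,p),\qquad H(x,p)=q(x)+p\cdot f(x)-\tfrac12|g(x)^\top p|^2 .
\end{equation}
In particular its input is $C$-Lipschitz in time. Third, dynamic programming gives $\nabla V\cdot F+l\ge0$ for almost every $x$ and all $u$. Mollifying $V$, we obtain for every absolutely continuous curve $\gamma$ in a fixed bounded set and every $u\in L^2$ that
\begin{equation}\label{dp}
\int_{t_1}^{t_2}l(\gamma,u)+V(\gamma(t_2))-V(\gamma(t_1))\ge-C\int_{t_1}^{t_2}|\gamma|\,|\dot\gamma-F(\gamma,u)| .
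\end{equation}

Put $\Omega=\{V\le M\}\supset\X$ and $\Omega'=\{V\le4M\}$. By \eqref{energy}, these sets are bounded uniformly over the class. The loss of the nominal controller in period $k$ is
\[
D_k=\int_{kT}^{(k+1)T}l+V(x_{k+1})-V(x_k)\ge0 .
\]
The next theorem is the counterpart, in our setting, of the stability results of \cite{Lin,Mold}.

\begin{theorem}\label{th:stab}
Let \eqref{sector} hold.
\begin{enumerate}
\item[(i)] $|W(x)|\le Cc|x|^2$ on $\Omega'$.
\item[(ii)] Nominal optimal trajectories $\hat x$ from $\Omega$ stay in $\Omega'$, and $|\hat x(t)|\le C\exp(-t/C)|\hat x(0)|$.
\item[(iii)] From $x_0\in\Omega$, the nominal controller gives $V(x_{k+1})\le(1-1/C)V(x_k)$ and $D_k\le Cc|x_k|^2$. The closed-loop state decays exponentially, and $\D(x_0)=\sum_kD_k$.
\end{enumerate}
The constants in (i) and (ii) do not depend on $T$.
\end{theorem}

\begin{proof}
Fix $0<\tau\le1$ and $x\in\Omega'$. Let $(\bar x,\bar u)$ be actual optimal from $x$, and let $\gamma$ be the response of the surrogate to $\bar u$. On $[0,\tau]$ we have $|\bar x|\ge|x|/C$ and $|\bar x|+|\bar u|+|\gamma|\le C|x|$. By \eqref{gron}, $|\gamma-\bar x|\le Cc\tau|x|$. Therefore $V(\gamma(\tau))\le(1-\tau/C)V(x)$ and
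\begin{equation}\label{step}
\int_0^\tau l(\gamma,\bar u)+V(\gamma(\tau))-V(x)\le C|x|\sup_{[0,\tau]}|\gamma-\bar x| .
\end{equation}
Repeating this step from $\gamma(\tau)$ and summing gives $W(x)\le Cc|x|^2$.

A nominal optimal trajectory from $\Omega'$ is thus bounded, by \eqref{energy}. Inequality \eqref{dp} on $[t,\infty)$ gives $V(\hat x(t))\le(1+Cc)\hat V(\hat x(t))$, which completes (i). If $x\in\Omega$, it also gives $V(\hat x(t))\le2\hat V(x)\le4V(x)$. Then (i) applies along $\hat x$, so $\frac{\mathrm d}{\mathrm dt}\hat V(\hat x)=-l\le-\hat V/C$. This proves (ii).

Let $(\hat x,\hat u)$ be the plan made at $x_k\in\Omega$. It satisfies $\int_0^Tl(\hat x,\hat u)=\hat V(x_k)-\hat V(\hat x(T))$. Hence, by \eqref{gron},
\begin{equation}\label{Dk}
D_k\le W(x_k)-W(\hat x(T))+C|x_k|\sup_{t\le T}\Big|\int_0^tr(\hat x,\hat u)\Big| .
\end{equation}
The right side is at most $Cc|x_k|^2$, while the cost paid in the period is at least $|x_k|^2/C$ by \eqref{energy}. So $V$ contracts, and the sum of the $D_k$ telescopes to $\D(x_0)$.
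\end{proof}

\section{Robustness of optimality}\label{s:opt}
Theorem~\ref{th:stab} gives $\D\le Cc$, the first-order bound. However, only time integrals of the mismatch appear in \eqref{gron}. To profit from cancellation in these integrals, we need a small family of curves, independent of the surrogate, from which the optimizer cannot escape.

\subsection{Averaged size of the mismatch}
Fix a length $h\in(0,1]$ and a duration $\tau$ with
\begin{equation}\label{scales}
h\le\tau\le h^{1-\sigma/2}.
\end{equation}
Let $R$ be a large constant, to be fixed after Lemma~\ref{le:arcs}. For a pair of curves $(\gamma,p)$ put
\[
\zeta(t)=p(t)-p(0)+\int_0^tH_x(\gamma,p).
\]

\begin{definition}
A Lipschitz curve $\gamma:[0,t]\to\R^n$, $t\le\tau$, is a \emph{test arc} if, for some continuous $p$ with $|\gamma|+|p|\le R$,
\begin{gather}
|\dot\gamma-H_p(\gamma,p)|\le h/\tau\ \text{ a.e.},\qquad |\zeta|\le h/\tau\ \text{ on }[0,t],\label{T1}\\
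\int_0^t|\gamma|^2\,\mathbf 1\{|\gamma-y|\le h\}\le Rh\quad\text{for every }y\in\R^n.\label{T2}
\end{gather}
The \emph{averaged size} of the mismatch is
\[
\|E\|_{h,\tau}=\sup_{\R^n}\big(|E|+h|\nabla E|\big)+\sup_{\text{test arcs}}\Big(\frac1h\Big|\int_0^tE(\gamma)\Big|+\Big|\int_0^t\nabla E(\gamma)\Big|\Big).
\]
\end{definition}

By \eqref{T1}, a test arc nearly solves the Hamiltonian system of the plant. By \eqref{T2}, it does not linger away from the origin. For the rest of this section we assume that, for some $\eta>0$,
\begin{equation}\label{avg}
\|E\|_{h,\tau}\le\eta\le\kappa h/\tau .
\end{equation}
In particular $|E|\le\eta\le\kappa$ and $|\nabla E|\le\kappa/\tau$. Initial segments of test arcs are test arcs. So, for any weight $w$ with $|w|+|\dot w|\le b$, integration by parts along a test arc gives
\begin{equation}\label{ibp}
\Big|\int E(\gamma)w\Big|\le Cb\,\eta h,\qquad\Big|\int\nabla E(\gamma)w\Big|\le Cb\,\eta .
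\end{equation}

\begin{lemma}\label{le:arcs}
Let $t\le\tau$.
\begin{enumerate}
\item[(a)] There is $\kappa_1>0$, independent of $\kappa$, with the following property. If $\bar x$ is an actual optimal trajectory from $\Omega'$ and $|\gamma-\bar x|+\tau|\dot\gamma-\dot{\bar x}|\le\kappa_1h$ on $[0,t]$, then $\gamma$ is a test arc.
\item[(b)] Let $(\gamma,u)$ be a trajectory of the surrogate on $[0,t]$. Suppose that, for a constant vector $|\lambda|\le1$,
\begin{equation}\label{pmp}
u=-g^\top p+(g-\hat g)^\top(p+\lambda),\qquad \dot p=-\nabla q-F_x^\top p+r_x^\top(p+\lambda).
\end{equation}
Suppose also that $|\gamma|+|p|\le C_0$ and
\begin{equation}\label{move}
\int_{t_1}^{t_2}l(\gamma,u)\le C_0\big(|\gamma(t_1)-\gamma(t_2)|+h\big)\quad\text{for all }t_1<t_2.
\end{equation}
If $R$ is large and $\kappa$ is small in terms of $C_0$, then $\gamma$ is a test arc, and
\[
|u+g^\top p|+|\dot\gamma-H_p(\gamma,p)|+|\zeta|\le C\eta,\qquad \sup_{t'\le t}\Big|\int_0^{t'}r(\gamma,u)\Big|\le C\eta h,
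\]
with $C$ depending on $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p$ be the costate of $\bar x$. On bounded sets, $H_p$ is Lipschitz and $H_x$ is $(\sigma-1)$-H\"older in $x$. Thus $|\dot\gamma-H_p|\le C\kappa_1h/\tau$. By \eqref{scales}, $|\zeta|\le C\tau(\kappa_1h)^{\sigma-1}\le C\kappa_1^{\sigma-1}h/\tau$. This gives \eqref{T1}. Let $t_1,t_2$ be the first and last times at which $|\gamma-y|\le h$. Then $\alpha\int_{t_1}^{t_2}|\bar x|^2\le V(\bar x(t_1))-V(\bar x(t_2))\le Ch$, which gives \eqref{T2} for large $R$.

(b) The same choice of $t_1,t_2$ in \eqref{move} gives \eqref{T2}. By \eqref{pmp}, $|u+g^\top p|\le C\eta$. Hence $|\dot\gamma-H_p|\le C\eta\le h/\tau$, and
\[
\zeta(t')=\int_0^{t'}r_x(\gamma,u)^\top(p+\lambda)+O(\eta\tau).
\]
Take any $t'$ such that $Z=\max_{[0,t']}|\zeta|\le h/\tau$. Then $\gamma$ is a test arc on $[0,t']$. The functions $p^\flat=p-\zeta$ and $u^\flat=-g(\gamma)^\top p^\flat$ are bounded and $C$-Lipschitz, and they lie within $C(Z+\eta)$ of $p$ and $u$. Substitute them in the integral and use \eqref{ibp}. Since $\tau|\nabla E|\le\kappa$, we get
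\[
Z\le C\eta+C\kappa(Z+\eta),\qquad\text{so}\qquad Z\le C\eta\le h/(2\tau).
\]
By continuity this holds with $t'=t$, so $\gamma$ is a test arc. The same substitution gives $|\int r(\gamma,u)|\le C\eta h+C\tau\eta^2\le C\eta h$.
\end{proof}

Part (b) is used twice below, with values of $C_0$ that do not depend on $R$, $\kappa$ or $T$. We fix $R$ large enough for these two uses and for part (a).

\subsection{Deviation at every initial state}
The key estimate holds for all inputs. It says that an input can collect more mismatch than a test arc only by paying for it in cost.

\begin{lemma}\label{le:diss}
For every $x\in\Omega'$, $t\le\tau$ and $u\in L^2(0,t)$, the response $\gamma$ of the surrogate from $x$ satisfies
\[
\Big|\int_0^tr(\gamma,u)\Big|\le\int_0^tl(\gamma,u)+V(\gamma(t))-V(x)+C\eta h .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\lambda$. It suffices to show that
\[
\mathcal J(u)=\int_0^t\big[l(\gamma,u)-\lambda\cdot r(\gamma,u)\big]+V(\gamma(t))
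\]
is at least $V(x)-C\eta h$. Since $|r|\le\eta(1+|u|)$, the functional $\mathcal J$ is coercive. It is weakly lower semicontinuous on $L^2$, so it has a minimizer $u$.

Comparison with an actual optimal input, using \eqref{gron}, gives $\mathcal J(u)\le V(x)+C\eta\tau$. So $\|u\|_{L^2}$ and $\gamma$ are bounded, and $V(\gamma(t))\ge V(x)-C(\tau+\sqrt\tau\|u\|_{L^2})$. Inserting this in the same comparison yields $\|u\|_{L^2}^2\le C\tau$. Consequently
\[
\int_0^t(1+|u|)\le C\tau,\qquad\int_0^t|r|\le Ch,\qquad\int_0^tl+V(\gamma(t))-V(x)\le Ch .
\]
Subtracting \eqref{dp} on $[0,t_1]$ and on $[t_2,t]$ from the last inequality gives \eqref{move}.

The integral term and the endpoint $\gamma(t)$ are $\mathcal C^1$ functions of $u\in L^2$, and $V$ is locally Lipschitz. By the chain rule for generalized gradients \cite[Proposition~2.3.2 and Theorem~2.3.10]{Clarke}, $u$ is a stationary point of the functional obtained by replacing $V(\gamma(t))$ with $p_t\cdot\gamma(t)$, for some $p_t\in\partial V(\gamma(t))$. This is \eqref{pmp} with $p(t)=p_t$ and $|p_t|\le C$. The equation for $p$ is linear. Its coefficients and forcing are at most $C(1+|u|)/\tau$, so their integrals are bounded and $|p|\le C$.

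Lemma~\ref{le:arcs}(b) now bounds the primitive of $r(\gamma,u)$ by $C\eta h$. By \eqref{gron}, the response $x(\cdot)$ of the plant to $u$ lies within $C\eta h$ of $\gamma$. Therefore
\[
\mathcal J(u)\ge\int_0^tl(x,u)+V(x(t))-C\eta h\ge V(x)-C\eta h.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:unif}
Assume \eqref{sector}, \eqref{scales} and \eqref{avg}. Put $\delta=\eta h/\tau$ and $L=\log(1/\delta)$. Then, for every $x\in\Omega$, the nominal value and the nominal controller satisfy
\[
|\hat V(x)-V(x)|\le C\delta L,\qquad D_k\le C\delta L,\qquad \D(x)\le C\delta L^2 .
\]
\end{theorem}

\begin{proof}
Return to the step \eqref{step}. There $|\gamma-\bar x|\le C\eta\tau$ and $|\dot\gamma-\dot{\bar x}|\le C\eta$, so $\gamma$ is a test arc by Lemma~\ref{le:arcs}(a). As $\bar u$ is Lipschitz, \eqref{ibp} and \eqref{gron} improve the distance to $C\eta h=C\delta\tau$. The states at successive steps decay like $(1-\tau/C)^k$. Summing \eqref{step} gives $W\le C\delta$ on $\Omega'$.

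Let $(\hat x,\hat u)$ be nominal optimal from a point of $\Omega$. Cut $[t_1,t_2]$ into at most $1+(t_2-t_1)/\tau$ pieces of length at most $\tau$, and apply Lemma~\ref{le:diss} to each. This gives
\begin{equation}\label{sum}
\Big|\int_{t_1}^{t_2}r(\hat x,\hat u)\Big|\le W(\hat x(t_1))-W(\hat x(t_2))+C\delta(1+t_2-t_1).
\end{equation}
For $t_2=t_1+CL$, Theorem~\ref{th:stab} gives $|W(\hat x(t_2))|\le\delta$. Hence $W\ge-C\delta L$ at every point of $\hat x$, which proves the first bound. Now \eqref{sum} with $t_1=0$ and $t_2\le T$, together with \eqref{Dk}, gives $D_k\le C\delta L$. Since also $D_k\le C\exp(-k/C)$, the sum of the $D_k$ is at most $C\delta L^2$.
\end{proof}

\subsection{Deviation on average}
For $s>2$ we may take $\tau=1$. The loss is then of second order in $\eta$, except near states where different plans have almost the same cost. Such states turn out to be rare.

\begin{theorem}\label{th:mean}
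Let $s>2$. There is $T_0$, depending only on $n,m,s,M,q$, such that the following holds for each $T\ge T_0$. If \eqref{sector} and \eqref{avg} hold with $\tau=1$, then the nominal controller satisfies
\[
\int_\X\D(x)\dd x\le C\eta^2L^2,\qquad L=\log\frac1{\eta h}.
\]
\end{theorem}

\begin{proof}
Note that $\eta\le\kappa h$, so $L\le2\log(1/\eta)$ and $\eta L$ is small.

\emph{Step 1: nominal plans nearly solve \eqref{ham}.} Since $|\nabla E|\le\kappa$, Lemma~\ref{le:costate} applies to the surrogate. A nominal optimal trajectory $(\hat x,\hat u)$ from $x\in\Omega$ has a costate with $|\hat p|\le C|\hat x|$ that satisfies \eqref{pmp} with $\lambda=0$. The first bound in \eqref{super} gives \eqref{move}. By Lemma~\ref{le:arcs}(b), $(\hat x,\hat p)$ solves the integral form of \eqref{ham} up to $C\eta$ on every unit interval.

Let $(\bar x,\bar u,\bar p)$ be actual optimal from $x$. Put $d=|\hat p(0)-\bar p(0)|$ and $\beta=d+\eta$. The right side of \eqref{ham} is now locally Lipschitz, so
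\begin{equation}\label{beta}
|\hat x-\bar x|+|\hat p-\bar p|+|\hat u-\bar u|\le C\beta\quad\text{on }[0,T].
\end{equation}

\emph{Step 2: the neighborhood of the origin.} We claim that there is $\rho\in(0,1)$, independent of $T$, such that any two optimal trajectories from $B_\rho$, each actual or nominal, satisfy
\begin{equation}\label{cone}
|p_1(0)-p_2(0)|\le C\big(|x_1(0)-x_2(0)|+\eta\big).
\end{equation}
The term $\eta$ is absent if both are actual. This is a perturbed form of the local regularity in \cite{Lukes}.

At the origin, \eqref{ham} linearizes to $\dot\xi=A\xi-BB^\top\pi$, $\dot\pi=-Q\xi-A^\top\pi$, where $Q=\nabla^2q(0)\succeq2\alpha I$. Let $S$ solve $(A+BK)S+S(A+BK)^\top=-I$, so that $I/C\preceq S\preceq CI$. Along the linear system,
\[
\frac{\mathrm d}{\mathrm dt}\pi^\top S\pi\ge\tfrac12|\pi|^2-C|\xi|^2-C|B^\top\pi|^2,\qquad
-\frac{\mathrm d}{\mathrm dt}\,\xi\cdot\pi=\xi^\top Q\xi+|B^\top\pi|^2 .
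\]
For a small fixed $\vartheta>0$, the form $\mathcal Q(z)=\vartheta\pi^\top S\pi-\xi\cdot\pi$ in $z=(\xi,\pi)$ therefore satisfies $\dot{\mathcal Q}\ge|z|^2/C$. The Hessian of $H$ is continuous at the origin, uniformly over the class. So the same inequality holds for the difference of two solutions of \eqref{ham} in a small ball.

Let $z$ be the difference of our two state--costate pairs, which stay in $B_{C\rho}$. On each unit interval they lie within $C\eta$ of exact solutions, by Step~1. Hence
\[
\mathcal Q(z(k+1))\ge\mathcal Q(z(k))+|z(k)|^2/C-C\eta^2 .
\]
Also $|z|^2\ge\mathcal Q(z)/C$. If $\mathcal Q(z(0))$ exceeded a large multiple of $\eta^2$, then $\mathcal Q(z(k))$ would be positive and nondecreasing, contradicting $z(k)\to0$. Thus $|\pi|^2\le C(|\xi||\pi|+\eta^2)$ at time zero, which is \eqref{cone}.

By \eqref{super}, the initial costate of an optimal trajectory equals the gradient of the corresponding value function wherever that gradient exists. So on $B_\rho$ the gradient $\nabla V$ is $C$-Lipschitz, $W$ is $C\eta$-Lipschitz, and $d\le C\eta$. Choose $T_0$ such that actual and nominal optimal trajectories from $\Omega$ lie in $B_{\rho/2}$ at all times $t\ge T_0$.

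\emph{Step 3: the loss of one period.} Let $D$ be the loss of a period that starts at $x\in\Omega$. We show that, for a small constant $\kappa_2>0$ independent of $\kappa$,
\begin{equation}\label{near}
D\le C\eta\beta\qquad\text{if }d\le\kappa_2h .
\end{equation}
Let $x'$ be the response of the surrogate to $\bar u$, and $x''$ the response of the plant to $\hat u$. By \eqref{gron}, $|x'-\bar x|+|x''-\hat x|\le C\eta$. In particular all four trajectories are in $B_\rho$ at time $T$.

By \eqref{beta}, $e=\hat x-x'$ satisfies $|e|+|\dot e|\le C\beta$. For $0\le\vartheta\le1$, the curve $x'+\vartheta e$ and its velocity are within $C\beta$ of those of $\bar x$. So its pieces of length at most one are test arcs, by Lemma~\ref{le:arcs}(a). Moreover
\[
r(\hat x,\hat u)-r(x',\bar u)=\int_0^1r_x(x'+\vartheta e,\bar u)\,e\dd\vartheta+O(\eta\beta).
\]
By \eqref{ibp}, the primitive of this expression is $O(\eta\beta)$ on $[0,T]$.

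Put $v=(x''-\hat x)-(\bar x-x')$. If $\psi$ has a bounded Lipschitz derivative on a convex set containing the four points, then
\begin{equation}\label{mixed}
|\psi(x'')-\psi(\hat x)-\psi(\bar x)+\psi(x')|\le C(|v|+\eta\beta).
\end{equation}
Applied to $f$ and $g$, this gives $\dot v=r(\hat x,\hat u)-r(x',\bar u)+O(|v|+\eta\beta)$. Hence $|v|\le C\eta\beta$. Write $\mathcal K(\gamma,u)=\int_0^Tl(\gamma,u)+V(\gamma(T))$. Apply \eqref{mixed} to $q$ and $V$, and then use the optimality of $\hat u$ for the surrogate:
\begin{align*}
D=\mathcal K(x'',\hat u)-\mathcal K(\bar x,\bar u)&\le\mathcal K(\hat x,\hat u)-\mathcal K(x',\bar u)+C\eta\beta\\
&\le W(x'(T))-W(\hat x(T))+C\eta\beta\le C\eta\beta .
\end{align*}
This proves \eqref{near}.

For $k\ge1$ we have $x_k\in B_\rho$, so $d\le C\eta\le\kappa_2h$ and $D_k\le C\eta^2$. Together with the geometric decay of $D_k$, this gives $\sum_{k\ge1}D_k\le C\eta^2L$. For the first period we use \eqref{near} if $d\le\kappa_2h$, and the bound $D_0\le C\eta hL$ of Theorem~\ref{th:unif} otherwise. In both cases
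\begin{equation}\label{D0}
D_0\le a(d+\eta),\qquad a=C\eta L .
\end{equation}

\emph{Step 4: integration of the first loss.} Continue $x''$ optimally after time $T$. The resulting trajectory of the plant costs $V(x)+D_0$; let $\tilde p$ be its costate. By \eqref{cone}, $|\tilde p(T)-\hat p(T)|\le C\eta$. By Step~1, $\hat p$ solves the integral form of equation \eqref{adj} for $\tilde p$ up to $C\eta$ on $[0,T]$. Hence $|\tilde p(0)-\hat p(0)|\le C\eta$.

Choose $y$ of length $2a$, opposite to $\tilde p(0)-\bar p(0)$. By \eqref{D0}, $(\tilde p(0)-\bar p(0))\cdot y\le-2D_0+Ca^2$. Apply \eqref{super} to this trajectory with increment $y$, and to $\bar x$ with increment $-y$. Adding the two inequalities gives
\begin{equation}\label{second}
D_0\le Ca^2+\max_{|y|\le2a}\big[2V(x)-V(x+y)-V(x-y)\big].
\end{equation}

By \eqref{super}, the function $\psi=C|x|^2-V$ has a local supporting affine function at each point of $[-2,2]^n$, so it is convex there. The bracket in \eqref{second} is at most $\psi(x+y)+\psi(x-y)-2\psi(x)$, which is nonnegative, even and convex in $y$. The ball $B_{2a}$ lies in the convex hull of the points $\pm be_i$, where $b=2a\sqrt n$ and the $e_i$ are the coordinate vectors. So the maximum is at most
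\[
\sum_{i=1}^n\big[\psi(x+be_i)+\psi(x-be_i)-2\psi(x)\big].
\]
The integral of the $i$th term over $x_i\in[-1,1]$ reduces to two integrals of first differences over intervals of length $b$. Since $\psi$ is Lipschitz, it is at most $Cb^2$. Thus $\int_\X D_0\dd x\le Ca^2$, and the theorem follows.
\end{proof}

\section{From data to optimality}\label{s:data}
\subsection{An interpolated surrogate}
Fix $\varphi\in\mathcal C_c^\infty(\R^n)$ that equals $1$ at the origin, vanishes at the other points of $\mathbb Z^n$, and satisfies $\sum_j\pi(j)\varphi(x-j)=\pi(x)$ for all polynomials $\pi$ of degree at most $\lceil s\rceil$. In one dimension it is obtained by blending the Lagrange interpolants on the nodes $i,\dots,i+\lceil s\rceil$ with a smooth shift-invariant partition of unity subordinate to the intervals $(i-1,i+1)$. In general one takes a tensor product.

Let $\mathbb B$ be a closed ball that contains $\Omega'$ for every plant in the class. Given a mesh $h\le1/2$ and a noise level $\varepsilon>0$, consider the nodes $hj$ for which $\varphi(\cdot/h-j)$ does not vanish identically on $\mathbb B$. At each of them take
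\[
\big\lceil\varepsilon^{-2}(|hj|+h)^{-2}\big\rceil
\]
samples for each of the inputs $0,e_1,\dots,e_m$. Put $\ell=\log(1/h)$. Since $n\ge2$, the total number of samples is at most
\begin{equation}\label{count}
Ch^{-n}(1+\varepsilon^{-2}\ell).
\end{equation}
Sample means and their differences give unbiased estimates $f_j,g_j$ of $f(hj),g(hj)$. At the origin we use the known value $f_0=0$. Set
\[
\hat F(x,u)=\sum_j(f_j+g_ju)\,\varphi(x/h-j).
\]
The controller solves the nominal problem over trajectories that stay in $\mathbb B$, and applies zero input if that problem has no solution.

For the analysis only, we extend the sum to all $j\in\mathbb Z^n$, with exact values at the nodes that were not sampled. This does not change $\hat F$ on $\mathbb B$. If the extended model satisfies \eqref{sector}, its optimal trajectories from $\Omega$ stay in $\mathbb B$, by Theorem~\ref{th:stab}. The two nominal problems then have the same values and minimizers on $\Omega$. From now on $E$ refers to the extended model.

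\begin{lemma}\label{le:noise}
Let \eqref{scales} hold. With probability at least $1-h^\nu$,
\[
|r(x,u)|\le C\big(h^{s-1}+\varepsilon\sqrt\ell\big)(|x|+|u|)\quad\text{for all }x,u,\qquad
\|E\|_{h,\tau}\le C\big(h^{s-1}\tau+\varepsilon\sqrt{\ell\tau/h}\big).
\]
\end{lemma}

\begin{proof}
Write $E=E^{\rm b}+E^{\rm n}$, where $E^{\rm b}$ is the mean. Taylor's formula and polynomial reproduction give $|E^{\rm b}|+h|\nabla E^{\rm b}|\le Ch^s$. Hence $\|E^{\rm b}\|_{h,\tau}\le Ch^{s-1}\tau$.

Each entry of $E^{\rm n}$ is a sum $\sum_jG_j\varphi(x/h-j)$ of at most $Ch^{-n}$ terms. The $G_j$ are independent centered Gaussians with variance at most $2\varepsilon^2(|hj|+h)^2$. A union bound gives, with probability at least $1-h^\nu/2$,
\begin{equation}\label{point}
|E^{\rm n}(x)|+h|\nabla E^{\rm n}(x)|\le C\varepsilon\sqrt\ell\,\min\{1,|x|+h\}.
\end{equation}
The first claim follows. For $|x|\le h$ one uses $f(0)=\hat f(0)$ and the bounds on the gradients.

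It remains to bound
\[
X_\gamma=\sum_jG_j\int\psi(\gamma/h-j),\qquad\psi\in\{\varphi,\partial_1\varphi,\dots,\partial_n\varphi\},
\]
by $Cv\sqrt\ell$ over all test arcs, where $v=\varepsilon\sqrt{h\tau}$. By \eqref{point}, it suffices to treat arcs whose duration is a multiple of $h$.

Let $o_j$ be the time that $\gamma$ spends in the support of $\varphi(\cdot/h-j)$. Then $\sum_jo_j\le C\tau$, and \eqref{T2} gives $(|hj|+h)^2o_j\le Ch$. So $\sum_j(|hj|+h)^2o_j^2\le Ch\tau$. For arcs of equal duration it follows that
\begin{equation}\label{var}
\mathbb EX_\gamma^2\le Cv^2,\qquad\mathbb E(X_\gamma-X_{\gamma'})^2\le Cv^2\,\|\gamma-\gamma'\|_\infty^2/h^2 .
\end{equation}

Group the arcs by their duration and by the grid cube of side $h$ that contains $(\gamma(0),p(0))$. There are at most $Ch^{-2n-1}$ groups. On bounded sets,
\[
|H_x(x,p)-H_x(x',p')|\le Ch^{\sigma-2}(h+|x-x'|)+C|p-p'|,
\]
and $\tau^2h^{\sigma-2}\le1$ by \eqref{scales}. For two arcs in one group, \eqref{T1} then shows that $a=(|\gamma-\gamma'|+\tau|p-p'|)/h$ satisfies $a(t)\le C+\frac C\tau\int_0^ta$. Hence $a\le C$, and so $|\dot\gamma-\dot\gamma'|\le Ch/\tau$.

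Thus, after subtracting one member, all arcs in a group have the form $hw(t/\tau)$ with $|w|+|\dot w|\le C$. By piecewise linear approximation, the group is covered by $\exp(C/\vartheta)$ uniform balls of radius $\vartheta h$, for each $\vartheta\in(0,1]$. Dudley's bound \cite[Theorem~1.3.3]{AT} controls the expected supremum of a Gaussian process by the integral of the square root of its metric entropy. With \eqref{var} it gives, in each group,
\[
\mathbb E\sup|X_\gamma|\le Cv+Cv\int_0^1\vartheta^{-1/2}\dd\vartheta\le Cv .
\]
By Gaussian concentration \cite[Theorem~2.1.1]{AT}, the supremum exceeds $(C+\lambda)v$ with probability at most $2\exp(-\lambda^2/C)$. Take $\lambda=C\sqrt\ell$ and sum over groups, entries and choices of $\psi$.
\end{proof}

\subsection{Achievable rates}
\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:cost}, \ref{as:class} and~\ref{as:data} hold, and fix $T\ge1$. Take $h=N^{-1/\nu}$ and $\varepsilon=C_1h^{s-\sigma/4}\sqrt\ell$ with a sufficiently large constant $C_1$. For $N$ large enough, uniformly over the class, the design uses at most $N$ samples, and the following holds with probability at least $1-1/N$. The nominal controller drives every state of $\X$ exponentially to the origin, and
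\[
\sup_\X|\hat V-V|+\sup_\X\D\le CN^{-s/\nu}\log^4N .
\]
If moreover $s>2$ and $T\ge T_0$, then
\[
\int_\X\D(x)\dd x\le CN^{-2(s-1)/\nu}\log^4N .
\]
Consequently $\mathcal R_N^{\max}\le CN^{-s/\nu}\log^4N$ and $\mathcal R_N^{\rm av}\le CN^{-\max\{s,2s-2\}/\nu}\log^4N$.
\end{theorem}

\begin{proof}
The count \eqref{count} is at most $Ch^{-n}+CC_1^{-2}h^{-\nu}\le N$. We work on the event of Lemma~\ref{le:noise}. The proportional constant there tends to zero, so \eqref{sector} holds for large $N$.

If $s\le2$, take $\tau=h^{1-s/2}/\ell$. Then $\eta=Ch^{s/2}\sqrt\ell$ bounds $\|E\|_{h,\tau}$, while $h/\tau=h^{s/2}\ell$. So \eqref{avg} holds for large $N$, and $\delta=Ch^s\ell^{3/2}$.

If $s>2$, take $\tau=1$. Then $\eta=Ch^{s-1}\ell$ bounds $\|E\|_{h,1}$ and is at most $\kappa h$ for large $N$. Here $\delta=Ch^s\ell$.

In both cases $L\le C\ell$, so Theorems~\ref{th:stab}, \ref{th:unif} and~\ref{th:mean} give the claims. The exceptional event adds at most $C/N$ to the risks.
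\end{proof}

\begin{remark}[Origin of the two regimes]
Noise of size $\varepsilon$ and correlation length $h$ accumulates to $\varepsilon\sqrt{h\tau}$ in time $\tau$. Steering sideways by $h$ in that time, to meet independent noise, costs about $h^2/\tau$. The two balance at $\tau=h\varepsilon^{-2/3}$, where the apparent gain per unit time is $\varepsilon^{4/3}$, as in \cite{KA,MK}. With the parameters above, this duration tends to zero for $s<2$ and to infinity for $s>2$. In both regimes the mesh $N^{-1/\nu}$ is finer than the mesh $N^{-1/(2s+n)}$ used for identification. A noisier and less biased model is preferred, because noise averages along trajectories and bias need not.
\end{remark}

\section{Fundamental limits of causal control}\label{s:low}
A causal controller can learn the dynamics exactly along its own path. A lower bound must therefore rest on decisions that are due before the relevant region is reached.

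\subsection{From control to a scalar variational problem}
Let $q=\frac12|x|^2$ and write $x=(y,z,w)\in\R\times\R\times\R^{n-2}$. On $\{z>0\}$ use the coordinates
\[
\theta=\frac1{2z^2}-n-2,\qquad Y=y/z,\qquad Z=w/z .
\]
Let $U(\theta,Y,Z)$ be a smooth \emph{potential} supported in $[0,1]\times[-2,2]^{n-1}$, with $|U|\le z^2q/2$. Put $\mu=(1+U/(z^2q))^{-1}$, with $\mu=1$ off the support, and consider the plant
\begin{equation}\label{hard}
\dot y=\sqrt\mu\,u_1,\qquad\dot z=-\mu z,\qquad\dot w=-\mu w .
\end{equation}
The feedback $u_1=-\sqrt\mu\,y$ gives $\dot x=-\mu x$, and the plant is linear near the origin. All potentials used below have $\mathcal C^s$ norm bounded in terms of $n$ and $s$. So the plants \eqref{hard} belong to $\mathcal F(s,M)$ for $M\ge M_0(n,m,s)$.

With $G=\frac12y^2+\frac14z^2+\frac14|w|^2$ and $v=u_1+\sqrt\mu\,y$, direct computation gives
\[
\dot G+l=\tfrac12v^2+(1-\mu)q+\tfrac12\sum_{i>1}u_i^2,\qquad\dot\theta=\frac\mu{z^2},\qquad\dot Y=\frac{\sqrt\mu\,v}z,\qquad\dot Z=0 .
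\]
Thus $\theta$ is a clock that increases to infinity. Writing $Y'=\mathrm dY/\mathrm d\theta$, we have $v^2\dd t=Y'^2\dd\theta$ and $(1-\mu)q\dd t=U\dd\theta$. For an initial state $x$ with $\theta_0\in[-2,-1]$, it follows that
\begin{equation}\label{reduce}
J\ge G(x)+I(Y),\qquad I(Y)=\int_{\theta_0}^1\Big[\tfrac12Y'^2+U(\theta,Y,Z)\Big]\dd\theta .
\end{equation}
Every $H^1$ path with the right initial value $Y_0$ is realized with equality: take $u_i=0$ for $i>1$, and $v=0$ after $\theta=1$. Hence $\D(x)\ge I(Y)-\min I$, where $Y$ is the closed-loop path. We call $\frac12\int Y'^2$ the \emph{effort}. A move by $d$ within clock time $t$ takes effort at least $d^2/(2t)$.

All initial states used below have $\theta_0\in[-2,-1]$, and $(Y_0,Z)$ within $o(1)$ of $[0,1]^{n-1}$. They lie in $\X$, and on them $\mathrm dx$ is comparable to $\mathrm d\theta\dd Y\dd Z$.

\subsection{Lower bounds}
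\begin{theorem}\label{th:lower}
Let $n\ge2$, $m\ge1$, $s>1$, $q=\frac12|x|^2$ and $M\ge M_0(n,m,s)$. Under Assumption~\ref{as:data}, for all large $N$,
\[
\mathcal R_N^{\max}\ge C^{-1}N^{-s/\nu},\qquad\mathcal R_N^{\rm av}\ge C^{-1}N^{-\max\{s,2s-2\}/\nu}.
\]
\end{theorem}

\begin{proof}
Fix a design and a causal controller. Put $h=(\kappa/N)^{1/\nu}$ and $\tau=h^{1-\sigma/2}$, so that $N\tau h^{n-1}h^{2s}=\kappa$.

We use potentials $U=U_0+\sum_jU_j^{\omega_j}$ with independent uniform signs $\omega_j$. Here $|U_j^\pm|\le h^s$, both $U_j^\pm$ vanish outside a \emph{cell} $j$, and the cells are disjoint. Let $N_j$ be the expected number of design states in cell $j$. Changing $\omega_j$ shifts the mean of each observation in that cell by at most $Ch^s$, and leaves the other observations unchanged. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. So any guess of $\omega_j$ made from the data and the other signs is wrong with probability at least $\frac12-Ch^s\sqrt{N_j}$. By Jensen's inequality and the choice of $h$,
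\begin{equation}\label{guess}
\text{if the average of }N_j\text{ is at most }CN\tau h^{n-1},\text{ the average error probability is at least }\tfrac14 .
\end{equation}
For given data, initial state and other signs, causality implies that the path does not depend on $\omega_j$ until the clock reaches cell $j$. Any function of that part of the path is therefore such a guess. We set $\operatorname{sign}0=1$.

Fix an even $\Phi\in\mathcal C_c^\infty(-\frac12,\frac12)$ with $0\le\Phi\le1$ and $\Phi=1$ on $[-\frac14,\frac14]$. On $\R^{n-2}$, $\Phi$ denotes the product over coordinates, which is $1$ if $n=2$. Fix $\chi\in\mathcal C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$. Since $\mathcal R_N^{\rm av}\le C\mathcal R_N^{\max}$, three cases suffice.

\emph{Case 1: average risk for $1<s<2$.} Put $U_0=0$, $\Lambda=400$ and $d=h^{s/2}$. Here $\tau\to0$ and $h/d\to0$. Let $\theta_k=k\Lambda\tau$ for $0\le k<k_*=\lfloor1/(\Lambda\tau)\rfloor$. Let $Y_i=o+id$ for $0\le i\le1/d-1$, with an offset $o\in[0,d-3h]$, and let $\bar Z\in h\mathbb Z^{n-2}\cap[0,1]^{n-2}$. For $j=(k,i,\bar Z)$ define a \emph{gate}
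\[
U_j^\omega=-\frac{h^s}8\,\chi\Big(\frac{\theta-\theta_k}\tau\Big)\,\Phi\Big(\frac{Y-Y_i}h-\omega\Big)\,\Phi\Big(\frac{Z-\bar Z}h\Big).
\]
It lies on side $\omega$ of $Y_i$, at distance at least $h/2$. A path through its center gains $\mathsf r=h^s\tau/8=h^2/(8\tau)$, and no path gains more from it.

The cells have width $3h$ in $Y$, so offsets that are distinct multiples of $3h$ give disjoint families of cells. One of them has $\sum_jN_j\le CNh/d$. The number of cells is of order $1/(\tau dh^{n-2})$, so \eqref{guess} applies for this offset.

Start within $d/\Lambda$ of $Y_i$, with $|Z-\bar Z|_\infty\le h/4$. Consider the path that is constant at the center of each of the $k_*$ gates near $Y_i$, and linear before and between them. For large $N$ it shows that
\[
\min I\le-k_*\mathsf r+\tfrac12(d/\Lambda+h)^2+\frac{2k_*h^2}{(\Lambda-1)\tau}\le-\tfrac78k_*\mathsf r .
\]
For the closed-loop path, guess $\operatorname{sign}(Y(\theta_k)-Y_i)$ at gate $k$, and let $k_{\rm w}$ be the number of wrong guesses. We claim that $I(Y)\ge-(k_*-k_{\rm w})\mathsf r$. If the path ever gets farther than $d/2$ from $Y_i$, its effort is at least $(d/4)^2/6\ge k_*\mathsf r$, so $I(Y)\ge0$. Otherwise it can meet only the gates near $Y_i$. To touch a gate after a wrong guess it must move by $h/2$ during $[\theta_k,\theta_k+\tau]$, with effort at least $\mathsf r$. Such a gate gives no net gain, which proves the claim.

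Thus $\min\{1,\D\}\ge(k_{\rm w}-k_*/8)\mathsf r$. The sets of initial states belonging to different $(i,\bar Z)$ are disjoint. In the new coordinates they have equal volume, and total volume at least $1/C$. By \eqref{guess}, the average risk is at least $k_*\mathsf r/C\ge h^s/C$.

\emph{Case 2: average risk for $s\ge2$.} Now $\tau=1$. Put $U_0=0$ and $b=10^{-3}h^{s-1}$. For $(Y_j,Z_j)\in h\mathbb Z^{n-1}\cap[0,1]^{n-1}$ let
\[
U_j^\omega=\omega b\,\chi(\theta)\,(Y-Y_j)\,\Phi\Big(\frac{Y-Y_j}h\Big)\Phi\Big(\frac{Z-Z_j}h\Big).
\]
The number of cells is of order $h^{1-n}$, so \eqref{guess} applies. Start with $|Y_0-Y_j|\le h/8$ and $|Z-Z_j|_\infty\le h/4$. Put $X(\theta)=\int_\theta^1\chi$. For paths in the strip $|Y-Y_j|\le h/4$, integration by parts gives
\[
I(Y)=\omega_jb(Y_0-Y_j)-\frac{b^2}2\int X^2\dd\theta+\frac12\int(Y'+\omega_jbX)^2\dd\theta .
\]
The path with $Y'=-\omega_jbX$ stays in the strip. Hence, for any path in the strip, $\D$ is at least the last term.

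Guess $-\operatorname{sign}(Y(0)-Y(-1))$. Since $X=1$ on $[-1,0]$, a wrong guess makes the last term at least $b^2/2$. A path that leaves the strip has effort at least $h^2/384$, and then $\D\ge h^2/384-bh\ge b^2$. By \eqref{guess}, the average risk is at least $h^{2s-2}/C$.

\emph{Case 3: worst initial state for $s>2$.} Fix a small constant $\rho=\rho(n)>0$, and let
\[
U_0=-8\rho^2\chi(8\theta)\big[\Phi(Y/\rho-1)+\Phi(Y/\rho+1)\big]\Phi(Z).
\]
No path gains more than $\rho^2$ from $U_0$. Start from $(\theta_0,Y_0,Z)=(-1,0,0)$. Moving linearly to $Y(0)=\rho$ and staying there shows that the minimum $I_*$ for $U_0$ is at most $-\rho^2/2$.

A minimizer $Y_*$ solves $Y''=\partial_YU_0$, so it is smooth, and $-Y_*$ is also a minimizer. Since $I_*<0$, we may assume that $Y_*>\rho/2$ on a nondegenerate compact subinterval of $(0,\frac18)$. Take a nonzero smooth $\chi_*$, $0\le\chi_*\le1$, supported there. Add to $U_0$ the single term
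\[
U^\omega=-h^s\chi_*(\theta)\,\Phi\Big(\frac{Y-\omega Y_*(\theta)}h\Big)\Phi\Big(\frac Zh\Big).
\]
The path $\omega Y_*$ shows that $\min I\le I_*-h^s\int\chi_*$.

Guess $\operatorname{sign}Y(0)$, and suppose that the guess is wrong. If the path misses the support of $U^\omega$, then $I(Y)\ge I_*$. Otherwise it moves by $\rho/2$ within clock time $\frac18$, with effort at least $\rho^2$. Then $I(Y)\ge-h^s\ge I_*$. Either way $\D\ge h^s\int\chi_*$.

The cell is the union of the supports of $U^+$ and $U^-$. Translate the whole construction, including the initial state, by the points of $h\mathbb Z^{n-1}\cap[0,\rho/2]^{n-1}$ in $(Y,Z)$. This leaves the variational problem unchanged, and the translated cells are disjoint. One of them has $N_j\le CNh^{n-1}$. For that translate, \eqref{guess} gives a risk of at least $h^s/C$.

In each case we have bounded the risk averaged over the signs, which is at most the supremum over $\mathcal F(s,M)$. Substituting the value of $h$ proves the theorem.
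\end{proof}

Since $\nu=(3s+2n)/2$ for $s\le2$ and $\nu=2s+n-1$ for $s\ge2$, Theorems~\ref{th:upper} and~\ref{th:lower} together give the table in the introduction.

\section{Conclusions}\label{s:con}
For control-affine plants in a H\"older class, observed through a design fixed in advance, we have found the minimax exponents of the optimality deviation. Near-optimal control needs less data than identification to the same accuracy, because the deviation is governed by averages of the mismatch along near-extremal arcs. Planning on a suitably fine interpolant attains these exponents, and neither robust synthesis nor online adaptation can improve them.

Several questions are not settled here. The bounds differ by a logarithmic factor, and the design uses knowledge of $s$ and $M$. The upper bounds concern periodic replanning with exact solutions of the nominal problem; they do not cover the instantaneous nominal feedback studied in \cite{Lin}. The lower bounds do not cover experiments in which each sample is placed after the previous ones have been seen.

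\begin{thebibliography}{99}\small
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{KA} A. R. Kerstein and W. T. Ashurst, \emph{Propagation rate of growing interfaces in stirred fluids}, Phys. Rev. Lett., 68 (1992), pp.~934--937.
\bibitem{KSC} V. Koltchinskii, L. Sakhanenko, and S. Cai, \emph{Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing}, Ann. Statist., 35 (2007), pp.~1576--1607.
\bibitem{Lee} B. D. Lee, I. Ziemann, G. J. Pappas, and N. Matni, \emph{Active learning for control-oriented identification of nonlinear systems}, arXiv:2404.09030, 2024.
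\bibitem{Lin} Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, \emph{Characterizing robustness in nonlinear optimal control: from stability to optimality}, arXiv:2607.07570, 2026.
\bibitem{Liu} C. Liu, S. Shi, and B. De Schutter, \emph{Certainty-equivalence model predictive control: stability, performance, and beyond}, IEEE Trans. Automat. Control, 71 (2026), pp.~4649--4664.
\bibitem{Lukes} D. L. Lukes, \emph{Optimal regulation of nonlinear dynamical systems}, SIAM J. Control, 7 (1969), pp.~75--100.
\bibitem{Mania} H. Mania, S. Tu, and B. Recht, \emph{Certainty equivalence is efficient for linear quadratic control}, in Advances in Neural Information Processing Systems 32, 2019.
\bibitem{MK} J. R. Mayo and A. R. Kerstein, \emph{Scaling of Huygens-front speedup in weakly random media}, arXiv:physics/0702211, 2007.
\bibitem{Mold} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v{s}i\'c, and M. Granzotto, \emph{Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality}, arXiv:2604.08521, 2026.
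\bibitem{Stone} C. J. Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist., 10 (1982), pp.~1040--1053.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Wag} A. Wagenmaker, G. Shi, and K. Jamieson, \emph{Optimal exploration for model-based RL in nonlinear systems}, arXiv:2306.09210, 2023.
\bibitem{Wang} S. Wang, J. Blanchet, and P. Glynn, \emph{Fast convergence of policy regret in learning stochastic optimal control}, arXiv:2605.26361, 2026.
\end{thebibliography}
\end{document}
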